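# Optimal Complexity of the Inertial Alternating Direction Method of Multipliers for Non-Convex Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial alternating direction method of multipliers (iADMM) of Hien, Phan and Gillis is much faster in experiments than its non-inertial version, but the two have the same known guarantees. We prove that inertia accelerates the method on nonconvex nonsmooth multiblock problems, and we determine by how much. Accuracy is measured by the decrease that exact block minimization could still achieve, and $\chi$ denotes the condition number of the block subproblems. Without inertia, reaching accuracy $\varepsilon$ takes $\Theta(\chi/\varepsilon)$ iterations. With inertia and the usual dual stepsize it takes $\Theta(\chi^{2/3}/\varepsilon)$, and no choice of extrapolation parameters in $[0,1]$, adaptive or not, lowers the exponent $2/3$. Slowing down the smooth block and the multiplier reduces the count to $O(\chi^{1/2}/\varepsilon)$, still in a single loop, when the blocks have orthogonal ranges; a reformulation always ensures this. No deterministic first-order method does better. For $\varepsilon$-Nash points of problems with convex regularizers, the three complexities are $\varepsilon^{-2}$, $\varepsilon^{-5/3}$ and $\varepsilon^{-3/2}$. We assume neither the Kurdyka–Łojasiewicz property nor bounded iterates.

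## 1 Introduction

We study the complexity of solving

$$
\min_{x,y}\; F(x)+h(y)\quad\text{such that}\quad \sum_{i=1}^s A_ix_i+By=b, \tag{1}
$$

over Euclidean spaces, where $x=(x_1,\dots,x_s)$ and $F(x)=f(x)+\sum_i g_i(x_i)$. The function $f$ is real-valued and may be nonconvex and nonsmooth. The $g_i$ are proper and lower semicontinuous, and $h$ is smooth and may be nonconvex.

**Notation.** We write $Ax=\sum_iA_ix_i$, $w=(x,y,\omega)$, and $\|a\|_Q^2=\langle a,Qa\rangle$ for $Q\succeq0$. The vector $(z,x_{\ne i})$ is $x$ with its $i$th block replaced by $z$. The residuals and the augmented Lagrangian are

$$
r=Ax+By-b,\qquad e=\nabla h(y)+B^*\omega,\qquad 
\mathcal L(w)=F(x)+h(y)+\langle\omega,r\rangle+\frac\beta2\|r\|^2 .
$$

For a sequence $(a^k)$, we put $\Delta a^k=a^k-a^{k-1}$.

### 1.1 Nonconvex low-rank representation problem

The main application of iADMM in [6] is

$$
\min_{X,Y,Z}\ \lambda_1\|X\|_*+\lambda\sum_j\big(1-\exp(-\theta\|Y_j\|)\big)+\tfrac12\|Z\|^2
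\quad\text{such that}\quad D_1X+YD_2+Z=D, \tag{2}
$$

where $D_1$ and $D_2$ are built from the data $D$. Minimizing $\mathcal L$ exactly in $X$ is a nuclear norm regression problem. iADMM replaces it with one singular value thresholding, by linearizing the penalty at an extrapolated point.

When $D_1$ is ill-conditioned, such a step achieves very little of what the exact step would. The experiments of [6] indicate that extrapolation recovers much of this loss. Our aim is to find out how much of it can provably be recovered.

### 1.2 Motivation and related works

Convergence of nonconvex ADMM is studied in [1, 18], and its iteration complexity in [5]. Inertial block methods are analysed in [7, 16, 19], and inertial nonconvex ADMM in [6, 20]. For block methods and for iADMM, the analyses show that inertia preserves convergence. As observed in [6], the resulting Kurdyka–Łojasiewicz (KŁ) rates do not distinguish inertial from non-inertial methods.

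If stationarity is measured by the length of a linearized step, there is in fact no worst-case gain to find. Gradient descent is already optimal for smooth nonconvex problems [3]; see [21] for a barrier in the constrained case. A short linearized step, however, says little about how far an ill-conditioned block is from its minimum.

Accelerated linearized ADMM is well understood for convex problems [9, 15]. For nonconvex problems, square-root gains in a condition number are usually obtained with accelerated inner loops [8, 12, 17]. A recent single-loop augmented Lagrangian method accelerates the dual update [11].

The closest lower bounds are those of Sun and Hong [17] and of Liu, Lin and Xu [12]. They concern the conditioning of matrices acting on the variable of the smooth function, which is the role of $B$ in (1). We study the maps $A_i$, on which the extrapolation of iADMM acts. We know of no earlier non-asymptotic separation between cyclic iADMM and its non-inertial version on nonconvex problems.

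### 1.3 Contribution and Organization

We use a family of block gaps $G^\chi$, which ranges from the progress of a linearized step ($\chi=1$) to that of an exact step ($\chi=\infty$). The table gives the worst-case numbers of iterations that we prove. Here $\alpha\beta$ is the dual stepsize.

| Method | $G^\chi\le\varepsilon$ | $\varepsilon$-Nash point | near $\varepsilon$-KKT point |
|---|---|---|---|
| No inertia, $\alpha=1$ | $\Theta(\chi/\varepsilon)$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\lVert A\rVert^2/\varepsilon^2)$ |
| iADMM, $\alpha=1$, best extrapolation | $\Theta(\chi^{2/3}/\varepsilon)$ | $\Theta(\varepsilon^{-5/3})$ | $\Theta(\lVert A\rVert^{4/3}/\varepsilon^2)$ |
| iADMM, $\alpha=\chi^{-1/2}$, best extrapolation | $\Theta(\chi^{1/2}/\varepsilon)$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\lVert A\rVert/\varepsilon^2)$ |
| Any deterministic first-order method | $\Omega(\chi^{1/2}/\varepsilon)$ | $\Omega(\varepsilon^{-3/2})$ | $\Omega(\lVert A\rVert/\varepsilon^2)$ |

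The upper bounds require convex block surrogates and $M\chi\le1$, where $M$ measures how fast the surrogates vary (Assumption 2). The last two columns are for $f=0$, and the last one is for $s=1$. The third row requires the $A_i$ to have orthogonal ranges, which Remark 1 shows how to arrange.

The second row concerns the unmodified algorithm of [6], without extrapolation in $y$, for any number of blocks. It is attained with the momentum $1-\chi^{-1/3}$, whereas convex theory would suggest $1-\chi^{-1/2}$.

Section 2 presents the method, the gap and the upper bounds. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in Appendix B.

## 2 Complexity of the inertial ADMM framework

**Assumption 1.**

(i) $\sigma_B:=\lambda_{\min}(BB^*)>0$.

(ii) The optimal value $\Phi^*$ of (1) is finite.

(iii) $\nabla h$ is Lipschitz continuous with constant $L_h>0$.

### 2.1 Description of iADMM

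Fix $\beta\ge12L_h/\sigma_B$ and positive numbers $\kappa_i\ge\|A_i\|^2$. We use the scaled norms

$$
|x_i|^2=\beta\kappa_i\|x_i\|^2,\qquad |x|^2=\sum_i|x_i|^2 .
$$

As in [6], a *block surrogate* of $f$ is a real-valued function $u_i$ with $u_i(x_i,x)=f(x)$ and $u_i(z,x)\ge f(z,x_{\neq i})$ for all $z$ and $x$.

**Assumption 2.**

(i) The function $u_i(\cdot,x)+g_i$ is convex and lower semicontinuous for every $x$.

(ii) There are constants $M_i\ge 0$ such that, for $z,z'\in\operatorname{dom}g_i$ and $x,x'\in\operatorname{dom}F$,

$$
u_i(z,x)-u_i(z',x)-u_i(z,x')+u_i(z',x')\le M_i\,|z-z'|\,|x-x'| .
$$

We put $M=(\sum_iM_i^2)^{1/2}$. This constant compares the variation of the surrogates with the curvature of the penalty, and it does not involve $h$. Here are three examples.

- If $f=0$ and the $g_i$ are convex, we take $u_i=0$, and $M=0$.
- For (2), the surrogates of [6] keep the nuclear norm and replace the concave penalty by a weighted sum of column norms. Each weight is $\lambda\theta^2$-Lipschitz in its column, so one can take $M=\lambda\theta^2/(\beta\|D_2\|^2)$.
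- If $\nabla f$ is $L_f$-Lipschitz and the $g_i$ are convex, the surrogate $f(x)+\langle\nabla_if(x),z-x_i\rangle+\frac{L_f}2\|z-x_i\|^2$ admits $M_i=2L_f/(\beta\min_j\kappa_j)$.

**Algorithm 1 (iADMM).** Choose $\alpha\in(0,1]$, $x^{-1}=x^0\in\operatorname{dom}F$, $y^0$ and $\omega^0$. Write $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x^k_{i+1},\dots,x_s^k)$. For $k=0,1,\dots$, perform the following steps.

1. For $i=1,\dots,s$, choose $\zeta_i^k\in[0,1]$. Set $\bar x_i^k=x_i^k+\zeta_i^k\Delta x_i^k$ and $\bar r=A(\bar x_i^k,x^{k,i-1}_{\ne i})+By^k-b$, and compute
$$
x_i^{k+1}=\operatorname*{argmin}_z\Big\{u_i(z,x^{k,i-1})+g_i(z)+\langle\omega^k+\beta\bar r,A_iz\rangle+\frac{\beta\kappa_i}2\|z-\bar x_i^k\|^2\Big\}.
$$
2. Compute
$$
y^{k+1}=\operatorname*{argmin}_y\Big\{\langle \nabla h(y^k)+B^*\omega^k,y\rangle+\frac\beta2\|Ax^{k+1}+By-b\|^2+\frac{L_h}{2\alpha}\|y-y^k\|^2\Big\}.
$$
3. Set $\omega^{k+1}=\omega^k+\alpha\beta r^{k+1}$.

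For $\alpha=1$, this is the method for which [6] proves global convergence and reports its main experiments. For $\alpha<1$, the same parameter slows down both $y$ and $\omega$, in the spirit of two-time-scale methods [2]. Tying the two steps together is what allows $\beta$ to be independent of $\alpha$.

### 2.2 The block gap

Define the convex model of block $i$ at $w$ by

$$
m_i(z;w)=u_i(z,x)+g_i(z)+\frac\beta2\|A_iz\|^2+\Big\langle\omega+\beta\Big(\sum_{j\ne i}A_jx_j+By-b\Big),A_iz\Big\rangle .
$$

ADMM would minimize this function if the penalty were not linearized. It satisfies

$$
\mathcal L\big((z,x_{\neq i}),y,\omega\big)-\mathcal L(w)\le m_i(z;w)-m_i(x_i;w). \tag{3}
$$

**Definition 1.** For $\chi\in[1,\infty]$, the *block gap* is

$$
G^\chi(w)=\sum_iG_i^\chi(w)+\frac{\|e\|^2}{L_h}+\beta\|r\|^2,\qquad
G_i^\chi(w)=\sup_z\Big\{m_i(x_i;w)-m_i(z;w)-\frac{|z-x_i|^2}{2\chi}\Big\}.
$$

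The *Nash gap* $N_R(w)$ of radius $R$ is defined in the same way, with $G_i^\chi(w)$ replaced by

$$
\sup\{m_i(x_i;w)-m_i(z;w):|z-x_i|\le R\}.
$$

For a fixed $R$, we call $w$ an *$\varepsilon$-Nash point* if $N_R(w)\le\varepsilon$.

The quantity $G_i^\chi$ is a blockwise relative of the Moreau envelope measure of [4], and Nash points are the solution concept of [19]. If every $\operatorname{dom}g_i$ has diameter at most $R$ in the norm $|\cdot|$, then $N_R=G^\infty$.

We call $w$ an *$\varepsilon$-KKT point* if $\operatorname{dist}(-A^*\omega,\partial F(x))$, $\|e\|$ and $\|r\|$ are at most $\varepsilon$. We call it a *near $\varepsilon$-KKT point* (compare [12]) if there is an $\varepsilon$-KKT point $(\hat x,y,\hat\omega)$ for which $\|\hat x-x\|$, $\|A(\hat x-x)\|$ and $\|\hat\omega-\omega\|$ are at most $\varepsilon$.

The next proposition relates these notions, and translates the first column of the table into the other two.

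**Proposition 1.** *Let $1\le\chi<\infty$ and $R>0$.*

*(i) If $\kappa_i\le\chi\,\lambda_{\min}(A_i^*A_i)$ for all $i$, then $G^\chi\le G^\infty\le2G^\chi$.*

*(ii) We have $N_R\le G^\chi+sR^2/(2\chi)$. If $N_R(w)\le R^2/\chi$, then $G^\chi(w)\le N_R(w)$.*

*(iii) Let $f=u_i=0$, $B=I$, $h=\frac12\|\cdot\|^2$ and $L_h=1$. Put $\Phi(x)=F(x)+\frac12\|Ax-b\|^2$. Then $\Phi(x)-\Phi(z,x_{\ne i})\le2\beta N_R(w)$ whenever $|z-x_i|\le R$.*

*(iv) Let $s=1$, $f=u_1=0$ and $\chi=\kappa_1=\|A\|^2$. If $G^\chi(w)\le\varepsilon^2$, then $w$ is a near $O(\varepsilon)$-KKT point. If $F=0$, every near $\varepsilon$-KKT point has $G^\chi=O(\varepsilon^2)$. The constants depend only on $\beta$, $L_h$ and $\|B\|$.*

### 2.3 Complexity analysis

Assumptions 1 and 2 hold throughout. We write $v_i^k=\Delta x_i^k$ and $Q_i=\beta(\kappa_iI-A_i^*A_i)\succeq0$. The model used at iteration $k$ is $m_i^k=m_i(\cdot\,;x^{k,i-1},y^k,\omega^k)$. Define

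$$
\begin{aligned}
V^k&=\mathcal L(w^k)+\frac{\|e^k\|^2}{8L_h}+\frac12\sum_i\|v_i^k\|_{Q_i}^2,\\
D_i^k&=m_i^k(x_i^k)-m_i^k(x_i^{k+1})+\frac12\|v_i^k\|^2_{Q_i}-\frac12\|v_i^{k+1}\|_{Q_i}^2,\\
D_y^k&=\frac{\alpha}{8L_h}\|e^k\|^2+\frac{L_h}{2\alpha}\|\Delta y^{k+1}\|^2 .
\end{aligned}
$$

We start with a descent property. It follows the usual pattern for nonconvex ADMM [1, 6, 18], but holds uniformly in $\alpha$.

**Proposition 2.** *For every $k\ge0$, we have $V^k\ge\Phi^*$ and*

$$
V^k-V^{k+1}\ge\sum_iD_i^k+\frac16D_y^k .
$$

*Moreover,*

$$
D_i^k\ge\frac12\max\big\{(1-\zeta_i^k)|v_i^{k+1}|^2,\ \beta\|A_iv_i^{k+1}\|^2\big\},\qquad 
\alpha\beta\|r^{k+1}\|^2\le\frac56D_y^k .
$$

Thus $V^k$ decreases to a limit $V^\infty$. We put $\mathcal E=V^0-\Phi^*$, which is the initial objective gap when $r^0=0$ and $e^0=0$.

Acceleration appears only over a window of iterations, during which the model of each block changes. To measure this change, let $P_i$ be the orthogonal projector onto the range of $A_i$. Let $c$ be the spectral norm of the $s\times s$ matrix with entries $c_{ij}=\|P_iP_j\|$ for $i\neq j$ and $c_{ii}=0$. Then $c\le s-1$, and $c=0$ when the ranges are orthogonal. For $k\ge1$, define

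$$
d_i^k=\frac{\|P_i(\Delta\omega^k+\beta B\Delta y^k)\|}{\sqrt\beta}
+\sqrt\beta\sum_jc_{ij}\big(\|A_jv_j^k\|+\|A_jv_j^{k+1}\|\big)
+M_i\sqrt\chi\,\big(|v^k|+|v^{k+1}|\big).
$$

**Proposition 3.** *Let $k,n\ge1$ and $1\le\chi<\infty$. Suppose that $1-\zeta_i^l\le\gamma'$ for $k\le l<k+n$, and put $S=\sum_{l=k}^{k+n}|v_i^l|^2$. Then*

$$
G_i^\chi(w^k)\le\sum_{l=k}^{k+n-1}\big(D_i^l+2n(d_i^l)^2\big)
+\frac{6\chi}{n^2}\big(|v_i^k|^2+|v_i^{k+n}|^2\big)
+\Big(\frac2n+\frac n{2\chi}+\frac{6\chi\gamma'^2}n\Big)S .
$$

Averaging an inertial recursion over a window is also used in [10], for smooth unconstrained problems. Here the model is nonsmooth and moves at every step, and its motion is absorbed by the curvature of the penalty.

Summing over all windows gives our main upper bound. From now on, $C$ denotes constants that depend only on $\beta\|B\|^2/L_h$.

**Theorem 1 (Complexity).** *Let $1\le\chi<\infty$ with $M\chi\le1$, and let $\gamma\in[\chi^{-1/2},1]$. Suppose that $\gamma\le1-\zeta_i^k\le2\gamma$ for all $i$ and all $k\ge K$. Then*

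$$
\sum_{k>K}G^\chi(w^k)\le C\,\Gamma\,(V^K-V^\infty)\le C\,\Gamma\,\mathcal E,
\qquad 
\Gamma=\chi\gamma+\frac{\alpha+c^2}{\gamma^2}+\frac1\alpha .
$$

Hence the average gap, and so the smallest gap, over $N$ consecutive iterates after the $K$th is at most $C\Gamma\mathcal E/N$. The term $\chi\gamma$ is the cost of linearization, which inertia reduces. The term $(\alpha+c^2)/\gamma^2$ is the cost of following a moving subproblem. Balancing the two produces the exponent $2/3$.

**Corollary 1 (Choosing parameters).** *Let $M\chi\le1$ and $\zeta_i^k=1-\gamma$ for all $i$ and $k$. An iterate with $G^\chi\le\varepsilon$ occurs within $\lceil C\Gamma'\mathcal E/\varepsilon\rceil$ iterations in each of the following cases.*

*(i) $\alpha=1$, $\gamma=1$ and $\Gamma'=\chi+c^2$.*

*(ii) $\alpha=1$, $\gamma=\chi^{-1/3}$ and $\Gamma'=(1+c^2)\chi^{2/3}$.*

*(iii) $c=0$, $\gamma=\max\{(\alpha/\chi)^{1/3},\chi^{-1/2}\}$ and $\Gamma'=\alpha^{-1}+\alpha^{1/3}\chi^{2/3}$. In particular, $\alpha=\gamma=\chi^{-1/2}$ gives $\Gamma'=2\sqrt\chi$.*

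This follows from Theorem 1 by substitution. The theorem also covers the capped Nesterov sequence used in [6], with the cap set to $1-\gamma$. Its uncapped terms are at least $1-4/(k+2)$, so one can take $K=\lceil2/\gamma\rceil$.

**Remark 1.** Every instance of (1) can be rewritten with $c=0$. Let $B^\dagger=B^*(BB^*)^{-1}$. Impose the constraints $A_ix_i-y_i=0$, and replace $h$ by

$$
(y_1,\dots,y_s,y')\mapsto h\Big(y'+B^\dagger\Big(b-\sum_iy_i\Big)\Big),\qquad y'\in\ker B .
$$

The new problem is equivalent to (1). It has $\sigma_B=\|B\|=1$ and smoothness constant at most $L_h\max\{1,s/\sigma_B\}$. Corollary 1(iii) applies to its gap. In (2), $B=I$, so no linear system has to be solved.

When $M=0$, acceleration needs no tuning of the extrapolation parameters.

**Corollary 2 (Nash points).** *Let $M=0$, $\alpha=1$ and $\zeta_i^k=1-(k+1)^{-1/5}$. For every $K\ge1$ there is $k\in(K,2K]$ such that, for all $R>0$,*

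$$
N_R(w^k)\le C\,\frac{(1+c^2)\,\mathcal E+sR^2}{K^{3/5}} .
$$

**Convergence rate.** The gain also appears in the linear regime. The hypothesis below is a KŁ inequality with exponent $1/2$, written in terms of the block gap.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\mathcal L(w^k)-V^\infty\le\Lambda\,G^\chi(w^k)$ for all $k>K$ and some $\Lambda\ge1$. Then, from iteration $K$ on, $V^k-V^\infty$ is at least halved every $\lceil C\Lambda\Gamma\rceil$ iterations.*

## 3 Lower bounds

The hard instances have the form

$$
\min_{x,y}\ h(y)\quad\text{such that}\quad Ax-y=0 . \tag{4}
$$

Let $\mathcal P(\chi,\mathcal E)$ be the class of problems (4), in any dimension, that satisfy three conditions:

- $\nabla h$ is $1$-Lipschitz;
- $h(0)-\inf h\le\mathcal E$;
- $0<\|A\|^2\le\chi\,\lambda_{\min}(A^*A)$.

We take $L_h=1$, $\kappa_1=\|A\|^2$ and a fixed $\beta\ge12$. Here $M=c=0$. The start $x^0=0$, $y^0=0$, $\omega^0=\nabla h(0)$ has $V^0-\Phi^*\le\mathcal E$.

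Rescaling $x$ changes neither the gap nor Algorithm 1. We may therefore arrange $\|A\|^2=\chi$, as required in Proposition 1(iv).

### 3.1 Arbitrary extrapolation parameters

**Theorem 2.** *There is a constant $C_\beta$ with the following property. Let $\chi\ge1$, $\alpha\in(0,1]$, $\gamma\in[0,1]$ and $\mathcal E/\varepsilon\ge C_\beta$. There is a problem in $\mathcal P(\chi,\mathcal E)$ such that, for every sequence $\zeta_1^k\in[0,1-\gamma]$, Algorithm 1 started as above has $G^\chi(w^k)>\varepsilon$ for all*

$$
k\le\frac1{C_\beta}\Big(\frac1\alpha+\alpha^{1/3}\chi^{2/3}+\gamma\chi\Big)\frac{\mathcal E}\varepsilon .
$$

With $\gamma=0$, one instance works for all extrapolation sequences in $[0,1]$, including those produced by adaptive restarts. Corollary 1(iii) is therefore sharp for every $\alpha$.

With a fixed $\gamma>0$, the complexity is at least linear in $\chi$, whatever $\alpha$ is. Thus under-relaxation without inertia gains nothing, and neither does momentum that stays bounded away from $1$.

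In the hard instance, one well-conditioned coordinate slides down a gentle slope. As it moves, it switches the gradient on and off in a succession of ill-conditioned coordinates. Each of them is switched off before momentum has had time to build up.

### 3.2 Arbitrary first-order methods

A *deterministic first-order method* chooses points $w^0,w^1,\dots$, each as a function of the dimensions and of the previous answers. At $w^k$ it receives $h(y^k)$, $\nabla h(y^k)$, $Ax^k$ and $A^*\omega^k$. An iteration of Algorithm 1 uses at most three such calls.

**Theorem 3.** *There is a constant $C_\beta$ with the following property. Let $\chi\ge16$ and $\mathcal E/\varepsilon\ge C_\beta$. For every deterministic first-order method, there is a problem in $\mathcal P(\chi,\mathcal E)$ on which $G^\chi(w^k)>\varepsilon$ for all $k\le C_\beta^{-1}\sqrt\chi\,\mathcal E/\varepsilon$.*

The proof adapts the chain function of [3], stretches its links along paths as in [17], and uses a resisting oracle [13]. Together with Corollary 1(iii), it shows that single-loop iADMM is optimal, with no logarithmic loss.

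## 4 Conclusion

Inertia lowers the cost of linearization in nonconvex ADMM from $\chi$ to $\chi^{2/3}$. When the smooth block and the multiplier are also slowed down, the cost falls to the optimal value $\sqrt\chi$. Three questions remain open.

1. Can $\sqrt\chi$ be reached when $c>0$, without the reformulation of Remark 1?
2. What does inertia gain when $M\chi$ is large, as it can be in matrix factorization?
3. Does Theorem 3 extend to randomized methods?

# APPENDIX

## A Preliminaries

We use two standard inequalities. First, if $H\succeq0$, $m-\frac12\|\cdot\|_H^2$ is convex and $\xi\in\partial m(a)$, then

$$
m(z)\ge m(a)+\langle\xi,z-a\rangle+\tfrac12\|z-a\|_H^2 . \tag{5}
$$

Second, $\frac{L_h}2\|\cdot\|^2-h$ is convex and has a $2L_h$-Lipschitz gradient. Put $p=L_h(y'-y)-\nabla h(y')+\nabla h(y)$. Then $\|p\|\le2L_h\|y'-y\|$, and [14, Theorem 2.1.5] applied to this convex function gives

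$$
h(y')\le h(y)+\langle\nabla h(y),y'-y\rangle+\frac{L_h}2\|y'-y\|^2-\frac{\|p\|^2}{4L_h}. \tag{6}
$$

## B Proofs

### B.1 Proof of Proposition 1

Fix $i$ and put $U=u_i(\cdot,x)+g_i$. Then

$$
m_i(x_i;w)-m_i(x_i+a;w)=\ell(a)-\frac\beta2\|A_ia\|^2, \tag{7}
$$

where $\ell(a)=U(x_i)-U(x_i+a)-\langle\omega+\beta r,A_ia\rangle$ is concave and $\ell(0)=0$.

(i) The first inequality is immediate. For the second, use $|a|^2/\chi\le\beta\|A_ia\|^2$ and test $G_i^\chi$ at $x_i+a/2$. This gives $G_i^\chi\ge\frac12\ell(a)-\frac\beta4\|A_ia\|^2$, which is half of (7).

(ii) The first claim follows from the definitions. Let $N_i$ be the $i$th block term of $N_R$. By concavity, (7) is at most $N_i\max\{1,|a|/R\}$. Hence $G_i^\chi\le\max\{N_i,\chi N_i^2/(2R^2)\}$, which equals $N_i$ when $N_i\le R^2/\chi$.

(iii) Here $e=y+\omega$, so $Ax-b-(\omega+\beta r)=(1-\beta)r-e$. Denote the norm of this vector by $\rho$. Then $\rho^2\le2\beta(\|e\|^2+\beta\|r\|^2)$, and

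$$
\Phi(x)-\Phi(x_i+a,x_{\ne i})\le\ell(a)+\rho\|A_ia\|-\tfrac12\|A_ia\|^2\le\ell(a)-\tfrac14\|A_ia\|^2+\rho^2 .
$$

If $|a|\le R$, testing (7) at $a/(2\beta)$ gives $\ell(a)-\frac14\|A_ia\|^2\le2\beta N_i$. The claim follows.

(iv) Now $|a|^2/\chi=\beta\|a\|^2$. Let $\hat x$ attain the supremum defining $G_1^\chi$, and put $\hat\omega=\omega+\beta r+\beta A(\hat x-x)$. Optimality and (5) give

$$
-A^*\hat\omega-\beta(\hat x-x)\in\partial F(\hat x),\qquad 
\frac\beta2\big(\|A(\hat x-x)\|^2+\|\hat x-x\|^2\big)\le G_1^\chi .
$$

Together with the bounds on $e$ and $r$, this proves the first claim.

For the second, let $F=0$. A near $\varepsilon$-KKT point has $\|r\|\le2\varepsilon$ and $\|e\|\le(1+\|B\|)\varepsilon$. By (7), it also satisfies

$$
G_1^\chi\le\frac{\|A^*\hat\omega\|^2+\|\omega-\hat\omega+\beta r\|^2}{2\beta}=O(\varepsilon^2).\qquad\square
$$

### B.2 Proof of Proposition 2

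*The blocks $x_i$.* Expanding the penalty at $\bar x_i^k$ shows that $x_i^{k+1}$ minimizes $m_i^k+\frac12\|\cdot-\bar x_i^k\|_{Q_i}^2$. By (5), for every $z$,

$$
m_i^k(x_i^{k+1})-m_i^k(z)\le\big\langle Q_i(v_i^{k+1}-\zeta_i^kv_i^k),\,z-x_i^{k+1}\big\rangle-\frac\beta2\|A_i(z-x_i^{k+1})\|^2 . \tag{8}
$$

Take $z=x_i^k$ and use $\zeta\langle Qv,v'\rangle\le\frac12\|v\|_Q^2+\frac\zeta2\|v'\|_Q^2$. We get

$$
D_i^k\ge\frac{1-\zeta_i^k}2\|v_i^{k+1}\|_{Q_i}^2+\frac\beta2\|A_iv_i^{k+1}\|^2 .
$$

Since $|v|^2=\|v\|_{Q_i}^2+\beta\|A_iv\|^2$, the bound on $D_i^k$ follows. By (3), Step 1 decreases $\mathcal L+\frac12\sum_i\|v_i\|_{Q_i}^2$ by at least $\sum_iD_i^k$.

*The block $y$.* Put $\tau=L_h/\alpha$. The optimality condition of Step 2 is

$$
e^k+\beta B^*r^{k+1}+\tau\Delta y^{k+1}=0 . \tag{9}
$$

Let $p$ be as in (6), with $y=y^k$ and $y'=y^{k+1}$. By (6), (9) and the convexity of the penalty, Step 2 decreases $\mathcal L$ by at least

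$$
\Big(\tau-\frac{L_h}2\Big)\|\Delta y^{k+1}\|^2+\frac{\|p\|^2}{4L_h}
\ \ge\ \frac\tau2\|\Delta y^{k+1}\|^2+\frac{\|p\|^2}{8\alpha L_h}.
$$

The last inequality uses $\tau-L_h/2=\tau/2+(1-\alpha)\tau/2$ and $\|p\|\le2L_h\|\Delta y^{k+1}\|$.

*The multiplier.* Step 3 increases $\mathcal L$ by $\alpha\beta\|r^{k+1}\|^2$. By (9), $e^{k+1}=(1-\alpha)e^k-p$, so

$$
\|e^{k+1}\|^2\le(1-\alpha)\|e^k\|^2+\|p\|^2/\alpha .
$$

Adding the estimates gives $V^k-V^{k+1}\ge\sum_iD_i^k+D_y^k-\alpha\beta\|r^{k+1}\|^2$. Moreover, (9) and the Cauchy–Schwarz inequality give

$$
\sigma_B\beta^2\|r^{k+1}\|^2\le10\Big(\frac{\|e^k\|^2}8+\frac{\tau^2\|\Delta y^{k+1}\|^2}2\Big)=\frac{10L_h}\alpha D_y^k .
$$

As $\sigma_B\beta\ge12L_h$, we obtain $\alpha\beta\|r^{k+1}\|^2\le\frac56D_y^k$, and hence the descent inequality.

*The lower bound.* For any $w$, the pair $(x,y-B^\dagger r)$ is feasible. Also $\|B^\dagger r\|^2\le\|r\|^2/\sigma_B$ and $\langle\omega,r\rangle=\langle e-\nabla h(y),B^\dagger r\rangle$. Therefore

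$$
\mathcal L(w)\ge\Phi^*+\langle e,B^\dagger r\rangle+\Big(\frac\beta2-\frac{L_h}{2\sigma_B}\Big)\|r\|^2
\ge\Phi^*-\frac{\|e\|^2}{8L_h}+\Big(\frac\beta2-\frac{5L_h}{2\sigma_B}\Big)\|r\|^2 .
$$

The last coefficient is positive, so $V^k\ge\Phi^*$. $\square$

### B.3 Proof of Proposition 3

Drop the block index, and shift the iteration index so that the window starts at $0$. Let $m^{-1}$ stand for the reference model $m_i(\cdot\,;w^k)$. Fix $z\in\operatorname{dom}g_i$ and put

$$
\rho=|z-x^0|+\sum_{l=1}^n|v^l|,\qquad 
b_l=\beta\|A(z-x^l)\|^2,\qquad 
\nu_l^2=b_l+\frac{|z-x^l|^2}\chi .
$$

Then $|z-x^l|\le\rho$ for $0\le l\le n$, and $\rho^2\le2|z-x^0|^2+2nS$. Let $a_l=m^{l-1}(x^l)-m^{l-1}(z)$. We must bound $a_0$.

*Motion of the model.* The models $m^{l-1}$ and $m^l$ differ only in their linear term and in the second argument of the surrogate. Between these two models, each block $j$ changes by $0$, $v_j^l$ or $v_j^{l+1}$. The pair $(y,\omega)$ changes by $0$ or by $(\Delta y^l,\Delta\omega^l)$. Assumption 2(ii) and the definition of $d^l$ therefore give

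$$
a_l\le m^l(x^l)-m^l(z)+d^l\nu_l
=a_{l+1}+D^l+\tfrac12\|v^{l+1}\|_Q^2-\tfrac12\|v^l\|_Q^2+d^l\nu_l .
$$

Iterate this inequality from $0$ to $j$, and average over $j=1,\dots,n$. Since $D^l\ge0$,

$$
a_0\le\frac1n\sum_{l=1}^na_l+\sum_{l=0}^{n-1}D^l+\frac S{2n}+\sum_{l=0}^{n-1}d^l\nu_l . \tag{10}
$$

We have $d^l\nu_l\le2n(d^l)^2+\nu_l^2/(8n)$ and $b_0\le2b_1+2S$. Hence

$$
\sum_{l=0}^{n-1}d^l\nu_l\le2n\sum_{l=0}^{n-1}(d^l)^2+\frac3{8n}\sum_{l=1}^nb_l+\frac S{4n}+\frac{\rho^2}{8\chi}. \tag{11}
$$

*Telescoping of the inertial terms.* Let $p_l=\langle Qv^l,z-x^l\rangle$. Its absolute value is at most $\rho|v^l|$. Inequality (8) reads

$$
a_{l+1}\le p_{l+1}-\zeta^lp_l+\zeta^l\langle Qv^l,v^{l+1}\rangle-\tfrac12b_{l+1}.
$$

Put $W=\frac1n\big(|v^0|+|v^n|+\gamma'\sum_{l=0}^{n-1}|v^l|\big)$. Summing over $l$ gives

$$
\frac1n\sum_{l=1}^na_l\le W\rho+\frac Sn-\frac1{2n}\sum_{l=1}^nb_l
\le2\chi W^2+\frac{\rho^2}{8\chi}+\frac Sn-\frac1{2n}\sum_{l=1}^nb_l . \tag{12}
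$$

Insert (11) and (12) into (10). The total coefficient of $\sum_l b_l$ is negative, so

$$
a_0-\frac{|z-x^0|^2}{2\chi}\le\sum_{l=0}^{n-1}\big(D^l+2n(d^l)^2\big)+2\chi W^2+\frac{2S}n+\frac{nS}{2\chi}.
$$

Finally, $W^2\le3(|v^0|^2+|v^n|^2+\gamma'^2nS)/n^2$. Taking the supremum over $z$ completes the proof. $\square$

### B.4 Proof of Theorem 1

Let $E=V^K-V^\infty$. All sums over $k$ below are over $k>K$. Proposition 2 gives

$$
\sum_k|v^k|^2\le\frac{2E}\gamma,\qquad 
\sum_{k,i}\beta\|A_iv_i^k\|^2\le2E,\qquad 
\sum_k\Big(\frac{\|e^k\|^2}{L_h}+\beta\|r^k\|^2\Big)\le\frac{53E}\alpha . \tag{13}
$$

It also gives

$$
\frac{\|\Delta\omega^k+\beta B\Delta y^k\|^2}\beta
\le2\alpha^2\beta\|r^k\|^2+2\beta\|B\|^2\|\Delta y^k\|^2
\le\Big(2+\frac{4\beta\|B\|^2}{L_h}\Big)\alpha D_y^{k-1}.
$$

The block matrix $(P_iP_j)_{i,j}$ has norm at most $1+c$. Hence $\sum_i\|P_i\xi\|^2\le(1+c)\|\xi\|^2$ for every $\xi$. Using $(1+c)\alpha\le2(\alpha+c^2)$ and $M^2\chi\le1/\chi$, we obtain

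$$
\sum_{k,i}(d_i^k)^2\le C\Big(\alpha+c^2+\frac1{\chi\gamma}\Big)E .
$$

Now sum Proposition 3 over $i$ and $k$, with $\gamma'=2\gamma$. Each index belongs to at most $n+1$ windows, so

$$
\sum_{k,i}G_i^\chi(w^k)\le C\Big(n+n^2(\alpha+c^2)+\frac{n^2}{\chi\gamma}+\frac\chi{n^2\gamma}+\frac1\gamma+\chi\gamma\Big)E .
$$

Choose $n=\lceil1/\gamma\rceil\le2/\gamma$. Since $\chi\gamma^2\ge1$, both $1/\gamma$ and $1/(\chi\gamma^3)$ are at most $\chi\gamma$. Adding the last inequality of (13) proves the theorem. $\square$

### B.5 Proofs of Corollaries 2 and 3

For Corollary 2, put $\gamma=(2K)^{-1/5}$ and $\chi=\gamma^{-3}$. Then $\gamma\le1-\zeta_i^k\le2\gamma$ for $K\le k<2K$. Replacing the later parameters by $1-\gamma$ does not change $w^0,\dots,w^{2K}$. Theorem 1 then yields $k\in(K,2K]$ with

$$
G^\chi(w^k)\le C(1+c^2)\gamma^{-2}\mathcal E/K .
$$

Proposition 1(ii) gives the result.

For Corollary 3, the hypothesis implies $V^k-V^\infty\le2\Lambda G^\chi(w^k)+\frac12|v^k|^2$. Let $K'\ge K$. The monotonicity of $V^k$, together with Theorem 1 and (13) applied at $K'$, gives

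$$
N(V^{K'+N}-V^\infty)\le\sum_{k>K'}(V^k-V^\infty)\le C\Lambda\Gamma\,(V^{K'}-V^\infty).
$$

It suffices to take $N\ge2C\Lambda\Gamma$. $\square$

### B.6 Proof of Theorem 2

We first record two facts about the class $\mathcal P(\chi,\mathcal E)$.

Let $P$ be the projector onto the range of $A$. Since $|a|^2/\chi\le\beta\|Aa\|^2$, identity (7) gives $G_1^\chi\ge\|P(\omega+\beta r)\|^2/(4\beta)$. Writing $\nabla h(y)=e+(\omega+\beta r)-\beta r$, we deduce

$$
\|P\nabla h(y)\|^2\le(1+5\beta)\,G^\chi(w). \tag{14}
$$

Next, replace $h$ by $\varsigma^2h(\cdot/\varsigma)$ and $w$ by $\varsigma w$, where $\varsigma>0$. This preserves $L_h$ and commutes with Algorithm 1. It multiplies both $G^\chi$ and $h(0)-\inf h$ by $\varsigma^2$. We may therefore work at a fixed accuracy and rescale at the end.

*The instance.* Put $\nu=5(\beta+1)$ and

$$
\varphi_*=\min\Big\{\Big(\frac{2\nu^2}{\alpha^2\chi}\Big)^{1/3},\ \Big(\frac{2\nu}{\alpha\gamma\chi}\Big)^{1/2}\Big\},\qquad 
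\varphi=\min\{\varphi_*,\tfrac14\},\qquad 
n=\frac\nu{\alpha\varphi},
$$

with the convention $1/0=\infty$. Let $\lambda=1/20$ if $\varphi_*\le1/4$, and $\lambda=0$ otherwise. When $\lambda>0$, the choice of $\varphi$ ensures

$$
\frac{n\min\{n,1/\gamma\}}\chi\le\frac\varphi2 . \tag{15}
$$

For an integer $T\ge1$, write $y=(t,\eta_0,\dots,\eta_T)$ and define

$$
A=\operatorname{diag}(1,\chi^{-1/2},\dots,\chi^{-1/2}),\qquad 
h(y)=-\varphi H(t)+\lambda\sum_{j=0}^T\psi(t-j)\sin\eta_j .
$$

Here $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\psi=0$ elsewhere. The function $H$ satisfies $H(0)=0$. Its derivative equals $1$ on $(-\infty,T]$, decreases linearly to $0$ on $[T,T+1]$, and vanishes afterwards.

The function $h$ is $C^1$, and at most two terms of the sum are nonzero at any point. For $t\notin\mathbb Z$, its Hessian has norm at most $\varphi+\lambda\pi^2+\lambda\pi/\sqrt2<1$. Thus $\nabla h$ is $1$-Lipschitz. Moreover, $h(0)-\inf h\le\varphi T+1$.

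*The recursions.* Since $\kappa_1=1$, the first coordinate of $x^{k+1}$ equals that of $y^k-\omega^k/\beta$, whatever the extrapolation parameter is. Substitution into (9) gives

$$
\Delta t^{k+1}=-\frac{\alpha}{1+\alpha\beta}\,\partial_th(y^k). \tag{16}
$$

Fix $j$. In the rest of this proof, $a,\eta,\omega,r,e,g$ denote the components of $Ax,y,\omega,r,e,\nabla h$ in the position of $\eta_j$, and $|\cdot|$ is the absolute value. Thus $r=a-\eta$ and $e=g-\omega$. Steps 1–3 give

$$
\Delta a^{k+1}=(1-\chi^{-1})\zeta_1^k\,\Delta a^k-\chi^{-1}(\omega^k/\beta+r^k), \tag{17}
$$

$$
\Delta\eta^{k+1}=\alpha(\beta r^{k+1}-e^k),\qquad 
(1+\alpha\beta)r^{k+1}=(1+\alpha)r^k+\alpha(e^k-r^k)+\Delta a^{k+1}, \tag{18}
$$

$$
e^{k+1}-r^{k+1}=(1-\alpha)(e^k-r^k)-\alpha r^k+\Delta g^{k+1}-\Delta a^{k+1}. \tag{19}
$$

*The induction.* We claim that, as long as $t^k\le T$,

$$
\frac{\alpha\varphi}{2(\beta+1)}\le\Delta t^{k+1}\le\frac{3\alpha\varphi}2 . \tag{20}
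$$

For $\lambda=0$, this is immediate from (16). For $\lambda>0$, we prove it together with the following bounds, for every $j$ such that $t^k<j+1$:

$$
|a^k|\le\frac\varphi2,\qquad|r^k|\le\frac{3\varphi}\beta,\qquad|e^k-r^k|\le\frac{3\varphi}2 . \tag{21}
$$

All three quantities vanish at $k=0$. Assume that (21) holds up to $k$, that (20) holds at the earlier steps, and that $t^k\le T$.

The bounds (21) imply $|\eta^k|\le\frac34\varphi$, $|e^k|\le\frac74\varphi$ and $|\omega^k/\beta+r^k|\le1$. The sum in $h$ therefore contributes at most $\frac34\lambda\pi\varphi\le\varphi/2$ in absolute value to $\partial_th(y^k)$. By (16), this proves (20) at step $k$.

Now take $j$ with $t^{k+1}<j+1$. While $t^l\le j-1$, the quantities $a^l,\eta^l,\omega^l$ are zero. By (20), at most $n$ indices $l\le k$ have $t^l\in(j-1,j+1)$. Equations (17) and (15) then give

$$
|\Delta a^{k+1}|\le\frac{\min\{n,1/\gamma\}}\chi\le\frac\varphi{2n}\le\frac{\alpha\varphi}2,\qquad 
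|a^{k+1}|\le\frac{n\min\{n,1/\gamma\}}{\chi}\le\frac\varphi2 .
$$

The second equation in (18) gives

$$
(1+\alpha\beta)|r^{k+1}|\le(1+\alpha)\frac{3\varphi}\beta+2\alpha\varphi\le(1+\alpha\beta)\frac{3\varphi}\beta .
$$

The first equation in (18) now gives $|\Delta\eta^{k+1}|\le5\alpha\varphi$. Since $g=\lambda\psi(t-j)\cos\eta$, it follows that

$$
|\Delta g^{k+1}|\le\lambda\Big(\frac{3\pi}4+5\Big)\alpha\varphi\le\frac{\alpha\varphi}2 .
$$

Finally, (19) gives $|e^{k+1}-r^{k+1}|\le\frac32(1-\alpha)\varphi+\frac54\alpha\varphi\le\frac32\varphi$. The induction is complete.

*Conclusion.* By (20), $t^k\in[0,T]$ for all $k\le2T/(3\alpha\varphi)$. For these $k$ we have $\|\nabla h(y^k)\|\ge1/50$. Indeed, if $\lambda=0$ this norm equals $1/4$. If $\lambda>0$, some $j$ has $\psi(t^k-j)\ge1/2$ and $|\eta_j^k|\le3/16$.

Since $P=I$, inequality (14) shows that $G^\chi(w^k)>\varepsilon_0$ for a constant $\varepsilon_0>0$ depending only on $\beta$.

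Suppose that $\mathcal E/\varepsilon\ge2/\varepsilon_0$. Take $T=\lfloor\varepsilon_0\mathcal E/(2\varphi\varepsilon)\rfloor$ and rescale with $\varsigma^2=\varepsilon/\varepsilon_0$. The resulting problem belongs to $\mathcal P(\chi,\mathcal E)$, and its gap exceeds $\varepsilon$ for all $k\le\varepsilon_0\mathcal E/(6\alpha\varphi^2\varepsilon)$. It remains to observe that

$$
\frac1{\alpha\varphi^2}=\max\Big\{\frac{16}\alpha,\ \frac{\alpha^{1/3}\chi^{2/3}}{(2\nu^2)^{2/3}},\ \frac{\gamma\chi}{2\nu}\Big\}.\qquad\square
$$

### B.7 Proof of Theorem 3

*The instance.* Let $m=\lfloor\sqrt\chi/4\rfloor$ and $T\ge1$. The vector $x$ has coordinates $x_{j,l}$, with $1\le j\le T$ and $0\le l\le m$. The vector $y$ has coordinates $p_j$, $q_j$ and $d_{j,l}$, with $1\le l\le m$. Define $y=Ax$ by

$$
p_j=\frac{x_{j,0}}{\sqrt m},\qquad q_j=\frac{x_{j,m}}{\sqrt m},\qquad d_{j,l}=x_{j,l}-x_{j,l-1}.
$$

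Then $\|A\|^2\le4$. Also $x_{j,l}^2\le2m(p_j^2+\sum_{l'}d_{j,l'}^2)$, so $\|x\|^2\le4m^2\|Ax\|^2$.

Put $N=T(2m+3)$. Append $3N$ padding coordinates to each of $x$ and $y$, and let $A$ act on them as the identity. The condition number of $A^*A$ is at most $16m^2\le\chi$.

Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Upsilon=\pi/2+\arctan$. With the convention $q_0=1$, put

$$
h_0(y)=\sum_{j,l}d_{j,l}^2+\sum_{j=1}^T\big[\Psi(-q_{j-1})\Upsilon(-p_j)-\Psi(q_{j-1})\Upsilon(p_j)\big].
$$

The summands involve disjoint sets of variables and have bounded Hessians. Hence $\nabla h_0$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. We take $h=h_0/L_0$, so that $h(0)-\inf h\le\pi T$.

*The gap is large when $q_T=0$.* Let $j$ be the first index with $|q_j|<1$. Then $\partial_{p_j}h_0=-1/(1+p_j^2)$ and $\partial_{q_j}h_0\le0$.

The range of $A$ contains the following two vectors of norm $\sqrt2$, whose unlisted entries are zero:

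- $\xi$, with $p_j=q_j=1$;
- $\xi'$, with $p_j=1$ and $d_{j,l}=-1/\sqrt m$ for all $l$.

The linear form $\ell(y)=q_j-p_j-m^{-1/2}\sum_ld_{j,l}$ vanishes on the range of $A$. Thus $|\ell(y)|\le\sqrt3\,\|r\|$. There are three cases.

- If $|\ell(y)|>1$, then $\|r\|^2\ge1/3$.
- If $|p_j|\le3$, then $\langle\nabla h_0(y),\xi\rangle\le-1/10$.
- If $|\ell(y)|\le1$ and $|p_j|>3$, then $\langle\nabla h_0(y),\xi'\rangle=\partial_{p_j}h_0-2(q_j-p_j-\ell(y))$ has absolute value at least $1$.

By Definition 1 and (14), every $w$ with $q_T=0$ therefore has $G^\chi(w)>\varepsilon_1$, where $\varepsilon_1>0$ depends only on $\beta$.

*The resisting oracle.* List the $N$ non-padding coordinates of $x$ and $y$ in the order

$$
p_1,\ x_{1,0},\ d_{1,1},\ x_{1,1},\ \dots,\ d_{1,m},\ x_{1,m},\ q_1,\ p_2,\ \dots,\ q_T .
$$

The maps $A$ and $A^*$ connect only neighbours in this list, and $\Psi(0)=\Psi'(0)=0$. So if a query is supported on the first $k$ listed coordinates and some padding pairs, its answer is supported on the first $k+1$ listed coordinates and the same padding pairs.

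We run the method on the rotated instance $(O_yAO_x^*,\,h\circ O_y^*)$, and choose the orthogonal matrices $O_x$ and $O_y$ column by column. Before query $k<N$, the fixed columns are those of the first $k$ listed coordinates and of at most $3k$ padding pairs.

Treat $x^k$, $y^k$ and $\omega^k$ in turn. If the vector is not in the span of the fixed columns of its space, assign its normalized orthogonal component to an unused padding coordinate. Fix the partner column in the other matrix as any unit vector orthogonal to the columns already fixed there. After these three steps, fix the column of listed coordinate $k+1$ in the same arbitrary way.

The answer to query $k$ now depends only on fixed columns, so it is consistent with all later choices. After $N$ queries, complete the two matrices arbitrarily. For every $k<N$, the vector $O_y^*y^k$ has $q_T=0$. The gap is invariant under these rotations, so $G^\chi(w^k)>\varepsilon_1$ for all $k<N$.

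Finally, suppose that $\mathcal E/\varepsilon\ge\pi/\varepsilon_1$. Take $T=\lfloor\varepsilon_1\mathcal E/(\pi\varepsilon)\rfloor$, and apply the construction to the instance rescaled with $\varsigma^2=\varepsilon/\varepsilon_1$. This instance belongs to $\mathcal P(\chi,\mathcal E)$, and

$$
N>2mT\ge\frac{\varepsilon_1}{8\pi}\,\sqrt\chi\,\frac{\mathcal E}\varepsilon .\qquad\square
$$
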